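\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ds}{d_\star}

\begin{document}

\title{Motion Planning and Collision Avoidance under Bounded Curvature: Asymptotically Sharp Clearance Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Panagou's vector field method is designed to steer unicycles to their goals from almost every initial condition, among either circular obstacles or other robots, with no bound on curvature. This paper treats robots which move forward only, may stop, have minimum turning radius $R$, and must keep their centers at distance at least $\rho$ from one another and from the obstacle centers. For every $\varepsilon\in(0,1]$ and sufficiently large $R/\rho$, we give a distributed protocol which brings any number of robots safely to their goal configurations in finite time, for all initial and goal orientations. It requires that the initial positions and obstacle centers be mutually $(1+\varepsilon)\sqrt{2\rho R}$ apart, and likewise the goal positions and obstacle centers. The protocol uses memory, a common frame, and communication over distance $105R$. The constant $\sqrt2$ is optimal, since below it two robots are already stuck on an open set of initial conditions. For $R\geq 2\cdot10^6\rho$ we prove two further results. The obstacle spacing needed by a single robot which starts and ends in sufficiently large clearings is of order exactly $\rho^{2/3}R^{1/3}$. Moreover, given individual routes with boundedly many changes of direction and some margin in curvature and clearance, a team can be coordinated in any environment with separation and communication range both $O(\sqrt{\rho R})$.
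\end{abstract}

\section{Introduction}

Guarantees in motion planning and coordination usually rest on a clearance condition: obstacles, initial positions and goal positions have to be sufficiently far apart. For a robot which turns on the spot, the relevant length is its size. A car-like vehicle has a second length, its turning radius, and the clearance it needs depends on both.

Our starting point is the work of Panagou \cite{Panagou}, in which attractive and repulsive vector fields are blended into feedback motion plans for unicycles. Theorem~4 of \cite{Panagou} asserts safety and almost global convergence for one robot among separated circular obstacles. Theorem~5 asserts the same for a team of forward-moving, locally communicating robots in an obstacle-free plane. Neither theorem bounds the curvature of the paths. Curvature bounds, and teams moving among static obstacles, are both left there for future work.

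Later work has approached these questions from several sides. Qiao \emph{et al.} \cite{Qiao} construct a vector field of bounded curvature which guides one robot in free space, almost globally, to a limit cycle through its target. Xiao \emph{et al.} \cite{Xiao} combine curvature-aware avoidance with cooperative path following, and validate the design in simulations and experiments. Decentralized convergence results are available for fully actuated models \cite{Verginis,Boldrer}. The closest multi-vehicle result known to us is the earlier roundabout policy of Pallottino \emph{et al.} \cite{Pallottino}. It handles vehicles which cannot stop, by reserving for each a disk of radius larger than the turning radius. Safety is proved there, while arrival of large teams is assessed by randomized experiments.

In computational geometry, separation conditions which guarantee solvability have been studied closely for disks without curvature constraints \cite{Adler,Banyassady,Farhana}. Planning with bounded curvature is well understood when the obstacles are no more curved than the turning circle \cite{Agarwal}. For small obstacles, Karaman and Frazzoli \cite{Karaman} found a phase transition in random forests, with explicit bounds for a single-integrator model. We are not aware of sharp worst-case clearance conditions, for one robot or for a team, when the turning radius is much larger than the robots and the obstacles.

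\subsection{Overview}

Let $R$ be the turning radius and $\rho$ the distance to be kept between centers, and denote
\begin{equation}
\ds=\sqrt{2\rho R}.
\end{equation}
Up to lower-order terms, $\ds$ is the distance at which two facing robots can just get past each other. We show that, as $R/\rho\to\infty$, an arbitrarily large team needs asymptotically no more clearance than this pair.

The method works with whole families of paths, of which each obstacle can remove only a small part. One family takes a robot out of a nearly critical arrangement. A second carries it through much denser arrangements. The difference between the two densities leaves room for robots to wait, and an ordering of the waiting places excludes deadlock.

\subsection{Contributions and Organization}

For teams, Theorem~5 of \cite{Panagou} is extended as follows.
\begin{enumerate}
\item[(i)] For large $R/\rho$, clearance $(1+\varepsilon)\ds$ suffices for any number of robots and small circular obstacles, with communication range $105R$ (Theorem~\ref{thm:main}). The curvature bound is respected, arrival takes finite time, and no exceptional set of initial conditions is removed. Order $R/\rho$ robots may thus start within one turning circle.
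\item[(ii)] Below clearance $\sqrt{2\rho R-\rho^2}$ no control law is even almost globally convergent (Theorem~\ref{thm:pair}).
\item[(iii)] For $R\geq2\cdot10^6\rho$, clearance $260\ds$ and range $O(K^2\ds)$ suffice in any environment, provided that each robot has a suitable route made of $K$ monotone legs (Theorem~\ref{thm:routes}). Every robot stays within $3\rho$ of its route.
\end{enumerate}
For one robot, we obtain a bounded-curvature counterpart of Theorem~4 of \cite{Panagou}.
\begin{enumerate}
\item[(iv)] For $R\geq2\cdot10^6\rho$, obstacle spacing $200(\rho^2R)^{1/3}$ admits a motion plan between any two safe positions, for at least $2/5$ of the orientations at either end. Spacing $(\rho^2R)^{1/3}/20$ can imprison the robot whatever its orientation (Theorems~\ref{thm:static} and~\ref{thm:fence}).
\end{enumerate}

\begin{remark}
Unlike the law in \cite{Panagou}, our protocols have memory and exchange a status label. They assume exact measurements and a common frame. The constants are large, and for $R$ comparable to $\rho$ we need more clearance than \cite{Panagou} assumes. The results identify asymptotic thresholds and are not tuned designs.
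\end{remark}

Several ingredients are classical. The reference paths are those of Dubins \cite{Dubins}, and the cubic blending function is the one used in \cite{Panagou}. Averaging over intermediate points is in the spirit of randomized routing \cite{Valiant}. Moving one robot while its neighbors rest is standard for separated disks, see e.g.\ \cite{Adler}. The waiting rules adapt ordered buffer classes and dimension-order routing from packet networks \cite{Merlin,Dally}.

Section~\ref{sec:paths} collects elementary facts, and Section~\ref{sec:families} constructs the two families of paths. Section~\ref{sec:static} treats one robot among static obstacles, and Section~\ref{sec:dynamic} treats teams. Section~\ref{sec:end} concludes.

\section{Paths of bounded curvature}\label{sec:paths}

A robot has configuration $\bm q=(\bm r,\theta)$, with $\bm r=(x,y)$, and obeys
\begin{equation}\label{model}
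\dot x=u\cos\theta,\quad \dot y=u\sin\theta,\quad \dot\theta=\omega,
\qquad 0\leq u\leq\bar u,\quad |\omega|\leq u/R .
\end{equation}
Its center must stay at distance at least $\rho$ from the centers of the other robots and of the circular obstacles. Our sufficient conditions therefore apply to any disks whose radii have pairwise sums at most $\rho$. We assume throughout that
\begin{equation}\label{standing}
R\geq2\cdot10^6\rho,\qquad\text{so that}\qquad 2000\rho\leq\ds\leq R/1000 .
\end{equation}

\begin{definition}
An \emph{admissible path} is a regular $C^1$, piecewise $C^2$ curve of curvature at most $1/R$. A \emph{route} is an admissible path of curvature at most $1/(2R)$, parametrized by arc length. A \emph{leg} is a subarc whose orientation stays within $60^\circ$ of one of the four coordinate directions, called the direction of the leg.
\end{definition}

\begin{definition}
Given finitely many \emph{centers}, a point or a path is \emph{safe} if its distance from each is at least $\rho$. A list of points is \emph{$s$-separated} if any two are at distance at least $s$.
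\end{definition}

A robot follows an admissible path of signed curvature $\kappa$ with the inputs $u=\bar u$, $\omega=\kappa\bar u$.

\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}
\item[(i)] A trajectory of \eqref{model} which leaves the origin with $|\theta_0|<\pi/2$ is a graph over the $x$-axis, with $|\sin\theta|\leq|\sin\theta_0|+x/R$, as long as this bound is below $1$.
\item[(ii)] If $\gamma$ is a route and $|t-t_0|\leq2R/5$, then $\|\gamma'(t)-\gamma'(t_0)\|\leq1/5$ and
\[
\|\gamma(t)-\gamma(t_0)-(t-t_0)\gamma'(t_0)\|\leq|t-t_0|/10 .
\]
\item[(iii)] If $\gamma$ is a route and $\bm w$ is $C^1$ and piecewise $C^2$, with $\|\bm w'\|\leq1/50$ and $\|\bm w''\|\leq1/(4R)$, then $\gamma+\bm w$ is admissible and at most $1.02$ times as long as $\gamma$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Part (i) follows from $d(\sin\theta)/dx=\kappa$, and part (ii) from integrating $\|\gamma''\|\leq1/(2R)$. In part (iii) the curvature is at most $\|\gamma''+\bm w''\|/\|\gamma'+\bm w'\|^2\leq 3/(4R\cdot0.98^2)<1/R$.
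\end{IEEEproof}

We use the bump function $h(\sigma)=1-3\sigma^2+2|\sigma|^3$ for $|\sigma|\leq1$, extended by zero. It satisfies $|h'|\leq3/2$, $|h''|\leq6$, $h(1/2)=1/2$ and $h'(0)=h'(1)=0$. The left unit normal of a route is denoted by $\bm n(t)$.

\section{Navigation via families of paths}\label{sec:families}

Fix a length $\Lambda\leq R/5$, and set
\[
W=\frac{\Lambda^2}{48R},\qquad I=[-W,W].
\]
Probabilities on $I$ refer to the uniform distribution. The body frame of a configuration has its origin at $\bm r$ and its $x$-axis along $\theta$.

\begin{definition}
A configuration $\bm q$ is \emph{$\eta$-clear} if the following holds in its body frame for all $b$ in a subset of $I$ of probability at least $\eta$: a safe admissible path in $[0,\Lambda]\times I$ leads from $\bm q$ to the point $(\Lambda,b)$ with orientation $0$. The configuration is \emph{backward $\eta$-clear} if $(\bm r,\theta+\pi)$ is $\eta$-clear.
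\end{definition}

\subsection{A family of paths between clear configurations}

\begin{lemma}\label{lem:connect}
Let the centers be $s$-separated, let $0<\eta\leq1/2$, and assume
\begin{equation}\label{conditions}
4(W+\rho)\leq s\leq\Lambda,\qquad \frac{1200\,\rho R}{s\Lambda}<\eta^2 .
\end{equation}
Then every $\eta$-clear $\bm q_0$ is joined to every backward $\eta$-clear $\bm q_g$ by a safe admissible path. The path has at most $9$ legs and length at most $1.03\|\bm r_0-\bm r_g\|+32R$. It can be generated on line from the centers within $5\Lambda$ of the robot.
\end{lemma}
\begin{IEEEproof}
Disregarding the centers, join $\bm q_0$ to $\bm q_g$ by a route $\gamma:[0,T]\to\mathbb R^2$ made of five parts: a segment of length $2\Lambda$, a left arc of radius $2R$, an outer common tangent, a second left arc of radius $2R$, and a segment of length $2\Lambda$. The three middle parts may be trivial, and each arc turns by less than $2\pi$. Hence
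\[
4\Lambda\leq T\leq\|\bm r_0-\bm r_g\|+8\Lambda+4R+8\pi R\leq\|\bm r_0-\bm r_g\|+31R .
\]
Choose knots $\Lambda=t_1<\dots<t_J=T-\Lambda$ with gaps in $[\Lambda,2\Lambda]$. For offsets $a,b\in I$ define on $[t_j,t_{j+1}]$ the piece
\begin{equation}\label{piece}
P_{a,b}(t)=\gamma(t)+a\,h(\sigma)\,\bm n(t_j)+b\,(1-h(\sigma))\,\bm n(t_{j+1}),
\qquad \sigma=\frac{t-t_j}{t_{j+1}-t_j}.
\end{equation}
The displacement from $\gamma$ has norm at most $W$. Its first two derivatives have norms at most $3W/\Lambda\leq1/80$ and $12W/\Lambda^2=1/(4R)$. Thus each piece is admissible, and consecutive pieces with a common offset join in a $C^1$ manner.

\emph{One center.} The velocity of a piece is within $1/5+1/80<1/4$ of $\gamma'(t_{j+1})$. Consequently the vector $c\,\bm n(t_{j+1})$ is at distance at least $0.96|c|$ from every difference of two points of the piece. Fix $a$, and suppose that $P_{a,b}(t)$ and $P_{a,b'}(t')$ are both closer than $\rho$ to a given center, where $t'$ corresponds to $\sigma'\geq1/2$. Since
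\[
P_{a,b'}(t')-P_{a,b}(t)=\big[P_{a,b}(t')-P_{a,b}(t)\big]+(b'-b)(1-h(\sigma'))\,\bm n(t_{j+1}),
\]
we get $0.48|b'-b|<2\rho$, and so $|b'-b|<5\rho$. For independent uniform $a$ and $b$, the center therefore obstructs the second half of the piece with probability at most $5\rho/(2W)$. Exchanging the roles of $a$ and $b$ gives the same bound for the first half.

\emph{All centers.} Only centers within $W+\rho\leq s/4$ of $\gamma([t_j,t_{j+1}])$ matter. Their nearest points on this arc have parameters at least $s/2$ apart, so there are at most $1+4\Lambda/s\leq5\Lambda/s$ of them. A random piece is thus unsafe with probability at most
\[
\frac{5\Lambda}{s}\cdot\frac{5\rho}{W}=\frac{1200\,\rho R}{s\Lambda}<\eta^2 .
\]

\emph{Choice of the offsets.} For $j<J$, let $G_j$ be the set of $a\in I$ for which the set $\{b: P_{a,b}\text{ is unsafe}\}$ has probability less than $\eta$. By Markov's inequality, $I\setminus G_j$ has probability less than $\eta$. Let $G_J$ be the set of offsets at $t_J$ from which $\bm q_g$ is reached according to its backward clearness. Every $G_j$ then has probability at least $\eta$.

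Since $\bm q_0$ is $\eta$-clear, the robot can reach an offset in $G_1$. From an offset in $G_j$, the unsafe choices cannot cover $G_{j+1}$, so a safe piece leads to an offset in $G_{j+1}$. By induction the robot reaches $G_J$, and then $\bm q_g$. Each choice involves the next two pieces only, hence only centers within $4\Lambda+2W+\rho\leq5\Lambda$.

By Lemma~\ref{lem:basic}(i), the two end pieces deviate from the orientation of $\gamma$ by at most $\arcsin(1/5)<15^\circ$, and they have length at most $1.03\Lambda$. The other pieces deviate less, and Lemma~\ref{lem:basic}(iii) completes the length bound. The orientation of $\gamma$ is nondecreasing and grows by less than $4\pi$. Cutting where it passes odd multiples of $45^\circ$ gives at most $9$ legs.
\end{IEEEproof}

\subsection{A family of departing paths}

The \emph{corridor} $\mathcal Z(\bm q)$ is the rectangle $|x|\leq\Lambda+\rho$, $|y|\leq W+\rho$ in the body frame of $\bm q$. Centers outside it have no effect on the clearness of $\bm q$. The sharp constant comes from the next lemma.

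\begin{lemma}\label{lem:depart}
For every $\varepsilon\in(0,1]$ there is $M_0$ with the following property. Let $M\geq M_0$ and $\Lambda=M\ds$, and let $R/\rho$ be sufficiently large in terms of $\varepsilon$ and $M$. If $\bm r$ together with the centers in $\mathcal Z(\bm q)$ is $(1+\varepsilon)\ds$-separated, then $\bm q$ is $\frac1{100}$-clear and backward $\frac1{100}$-clear.
\end{lemma}
\begin{IEEEproof}
The corridor is symmetric, so it suffices to treat the forward direction. In the body frame, consider graphs $y(x)$ with $y(0)=y'(0)=0$ and $|y''|\leq1/R$ which are constant for $x\geq\Lambda$. They are admissible and have slope at most $\mu=\Lambda/R$. Such a graph keeps distance $\rho$ from a center $(x_o,y_o)$ with $x_o>0$ whenever
\[
|y(x_o)-y_o|\geq\rho',\qquad \rho'=\rho\sqrt{1+\mu^2}.
\]

Measure $x$ in units of $\sqrt{2\rho'R}$ and $y$ in units of $2\rho'$. The constraint becomes $|y''|\leq1$, and each center forbids an open interval of ordinates of length $1$ at its abscissa. The rectangle $[0,\Lambda]\times I$ becomes $[0,L]\times[-L^2/48,L^2/48]$, with $L=\Lambda/\sqrt{2\rho'R}$.

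As $R/\rho\to\infty$ we have $\mu\to0$, $L\to M$ and $W+\rho=(M^2/24+1)\rho=o(\ds)$. For large $R/\rho$, the abscissas of $\bm r$ and of the centers in the corridor are therefore $(1+\varepsilon/2)$-separated. In particular, centers of negative abscissa are harmless. By subdividing long gaps, we obtain a sequence $0=x_0<x_1<\cdots$ with gaps in $[1+\varepsilon/2,3]$ which contains all the positive abscissas.

An \emph{$(m,p)$-fan at $x_n$} is a family of graphs $y_\xi$ on $[0,x_n]$, with $y_\xi(0)=y_\xi'(0)=0$ and $|y_\xi''|\leq1$, indexed by all but finitely many $\xi\in[0,1]$. We require that the graphs miss the forbidden intervals at $x_1,\dots,x_n$, and that for $\xi<\xi'$
\begin{equation}\label{fan}
y_{\xi'}(x_n)-y_\xi(x_n)\geq m(\xi'-\xi),\qquad
y'_{\xi'}(x_n)-y'_\xi(x_n)\geq p(\xi'-\xi).
\end{equation}
There is a trivial fan at $x_0$, with $m_0=p_0=0$.

\emph{Propagation.} Given an $(m_n,p_n)$-fan at $x_n$, continue it over the next gap $g=x_{n+1}-x_n$ with $y''_\xi=2\xi-1$. At $x_{n+1}$ the inequalities \eqref{fan} hold with the constants
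\[
v=m_n+gp_n+g^2>1\qquad\text{and}\qquad p_n+2g .
\]
The indices of the graphs which meet the forbidden interval, if any, thus lie in a closed subinterval of $[0,1]$ of length $1/v$. Delete this subinterval, join the remaining parts, and rescale the index set to $[0,1]$. The result is a fan at $x_{n+1}$ with
\begin{equation}\label{recursion}
m_{n+1}=v-1,\qquad p_{n+1}=(p_n+2g)(1-1/v).
\end{equation}
Its members depend on $\xi$ in a piecewise affine way.

\emph{Growth.} Since $g^2\geq1+\varepsilon$, \eqref{recursion} gives $m_{n+1}\geq m_n+p_n+\varepsilon$. Hence $m_n\geq1$ for all $n\geq n_0=\lceil1/\varepsilon\rceil$. For these $n$ we have $v\geq1+p_n+g^2\geq p_n+2g$, and so $p_{n+1}\geq p_n+2g-1\geq p_n+1$. It follows that $m_{n_0+j}\geq j(j-1)/2$. Now take $n=\lfloor L/21\rfloor$. Then $x_n\leq L/7$, and $m_n\geq L^2/1000$ if $M_0$ is large enough, because $2\cdot21^2<1000$.

\emph{Straightening.} On $[x_n,2x_n]$ bring the slope of each graph linearly to zero, and keep the graph constant afterwards. Since $|y'_\xi(x_n)|\leq x_n$, we still have $|y''_\xi|\leq1$, and $|y_\xi|\leq x_n^2<L^2/48$. For $x\geq x_n$ we have $y_\xi(x)=y_\xi(x_n)+c(x)y'_\xi(x_n)$ with $c(x)\geq0$ independent of $\xi$. So the first inequality in \eqref{fan} persists, with constant $m_n$.

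Each of the at most $L+1$ remaining centers thus excludes indices of measure at most $1/m_n$. For large $M_0$ the total is at most $1/2$. The final ordinates of the surviving graphs have measure at least $m_n/2\geq L^2/2000$, which is more than $1/100$ of the full width $L^2/24$.
\end{IEEEproof}

\section{Motion plans in static obstacle environments}\label{sec:static}

\subsection{A sufficient spacing}

\begin{theorem}\label{thm:static}
Assume \eqref{standing}. Let the obstacle centers be $s$-separated, where
\[
s=200(\rho^2R)^{1/3},\qquad\text{and let}\qquad \Lambda=25(\rho R^2)^{1/3}.
\]
\begin{enumerate}
\item[(i)] A robot which senses the centers within $5\Lambda$ can move safely from every $\frac12$-clear configuration to every backward $\frac12$-clear one, along a path as in Lemma~\ref{lem:connect}.
\item[(ii)] At every safe position, at least $2/5$ of the orientations are $\frac12$-clear. If no center is within $2\Lambda$, all of them are. The same holds for backward clearness.
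\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By \eqref{standing}, $(R/\rho)^{1/3}\geq125$, so $s\leq\Lambda\leq R/5$. Moreover $W<14(\rho^2R)^{1/3}$ and $s\Lambda=5000\rho R$. Thus \eqref{conditions} holds with $\eta=1/2$, which proves (i).

For (ii), consider the admissible arcs $y=b\,(1-h(x/\Lambda))$, $0\leq x\leq\Lambda$, $b\in I$, in the body frame. Their slope is at most $1/160$, and only centers within $2\Lambda$ can obstruct them. Fix $b$, and let the orientation be uniformly distributed. The open disk of radius $\rho$ about the nearest center lies in a half-plane whose boundary contains $\bm r$. It is therefore met with probability at most $1/2+1/(160\pi)<0.503$.

Any other center is at a distance $d\geq s/2>10^4\rho$ from $\bm r$. Along the arc, the distance from $\bm r$ grows at rate at least $0.99$. So the part of the arc at distance between $d-\rho$ and $d+\rho$ subtends an angle of at most $2.5\rho/d$ at $\bm r$, as does the disk about the center. The probability that they meet is at most $5\rho/(2\pi d)<0.8\rho/d$.

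Let $d_n\leq2\Lambda$ be the distance of the $n$-th nearest center, $n\geq2$. Comparing areas gives $n\leq(2d_n/s+1)^2\leq(4d_n/s)^2$. Hence
\[
\sum_{n\geq2}\frac{0.8\rho}{d_n}\leq\frac{3.2\rho}{s}\sum_{n\leq(8\Lambda/s)^2}\frac1{\sqrt n}\leq\frac{51.2\,\rho\Lambda}{s^2}=0.032 .
\]
By Fubini's theorem and Markov's inequality, these centers obstruct more than half of the offsets for at most a fraction $0.064$ of the orientations. Since $1-0.503-0.064>2/5$, the claim follows.
\end{IEEEproof}

\subsection{Necessity of the spacing}

The order of $s$ cannot be lowered, even for a robot which starts in a clearing of size proportional to $R$ and may choose its orientation.

\begin{theorem}\label{thm:fence}
Assume \eqref{standing}, and let $\mathcal S=[-R/200,R/200]^2$. There is a finite $\frac1{20}(\rho^2R)^{1/3}$-separated set of centers, at distance at least $R/200$ from $\mathcal S$, such that every safe trajectory of \eqref{model} starting in $\mathcal S$ stays within $R/5$ of the origin.
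\end{theorem}
\begin{IEEEproof}
Put $s=(\rho^2R)^{1/3}/20$, $c=R/100$ and $f(x)=4(x-5c/4)^2/c$. In the band $[c,2c]\times[-5c,5c]$, place a center at every point
\[
\big(c+js,\ f(c+js)+ks\big),\qquad j,k\in\mathbb Z .
\]
Fill the band $[-12c,12c]\times[6c,7c]$ in the same way, with the coordinates exchanged and a vertical shift by $5c$. Add the reflections of both sets through the origin. The resulting set is $s$-separated and at distance at least $c/2$ from $\mathcal S$.

The initial orientation is within $45^\circ$ of a coordinate direction. By Lemma~\ref{lem:basic}(i), while the path advances by $7.5c$ in that direction, it is a graph whose inclination has sine at most $0.8$ in absolute value. Its slope is then at most $4/3$, and its second derivative at most $(5/3)^3/R<5/R$. So it cannot leave the disk of radius $R/5$ without traversing the corresponding band, at distance more than $c$ from the ends of the band. We show that such a traversal is unsafe. The four cases are alike, so consider the first band.

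Let $z=y-f$. Since $f'(c)=-2$ and $f'(3c/2)=2$, the derivative $z'$ vanishes at some $x^*\in(c,3c/2)$. Also $795/R\leq-z''\leq805/R$. Put $\Delta=\sqrt{sR}/10$, so that $s\leq\Delta\leq c/2$. On $[x^*,x^*+\Delta]$ the function $z$ decreases by more than $3s$, so it takes a value $ks$ with $k\in\mathbb Z$. Within distance $s$ of that point, the same interval contains an abscissa $c+js$. On the interval $|z'|\leq81\sqrt{s/R}$, and therefore
\[
|z(c+js)-ks|\leq81\sqrt{s^3/R}=81\rho/\sqrt{8000}<\rho .
\]
The path thus passes closer than $\rho$ to a center.
\end{IEEEproof}

\section{Extension to dynamic environments}\label{sec:dynamic}

We now consider $N$ robots obeying \eqref{model}, each with its own goal configuration.

\subsection{A necessary clearance}

\begin{theorem}\label{thm:pair}
Assume \eqref{standing}, and let $d<\sqrt{2\rho R-\rho^2}$. There is a nonempty open set of initial configurations of two robots, more than $d$ apart, from which all collision-free trajectories remain in a fixed bounded set. Hence no control law reaches goals outside that set.
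\end{theorem}
\begin{IEEEproof}
Choose $d'>0$ with $d<d'<\sqrt{2\rho R-\rho^2}$, and place the robots at $(0,0)$ and $(d',0)$, facing each other. Let $\phi(x)=R-\sqrt{R^2-x^2}$. By Lemma~\ref{lem:basic}(i), a robot which has advanced by $x\leq d'$ along the axis has $|y|\leq\phi(x)$. Neither robot can leave the strip between the initial abscissas unless, at some time, both have the same abscissa $x$. Since $\phi$ is convex and $\phi(0)=0$, their distance at that time is at most
\[
\phi(x)+\phi(d'-x)\leq\phi(d')<\rho .
\]
The bound of Lemma~\ref{lem:basic}(i) is continuous in the initial data, so the strict inequality persists for all nearby initial configurations.
\end{IEEEproof}

The argument also applies when the second robot is replaced by an obstacle. After reversing time, it shows that the same clearance is needed at the goals.

\subsection{Asynchronous execution}

In both protocols below, a robot alternates between resting and making a \emph{move}, that is, following an admissible path of length at most $H$ at speed $\bar u$. Here $H>\rho$. A \emph{rule} decides whether a resting robot has a move, and which one, from its own data and those of the robots and obstacles within $2H$. Any remaining choice is made by a fixed selection. The sensing and communication range is $R_c=3H$.

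Each robot has its own decision instants, which do not accumulate and are at most $\tau$ apart. At such an instant a resting robot is \emph{ready} if all robots within $R_c$ are at rest and the rule gives it a move. It then starts, unless a robot within $R_c$ with a lexicographically smaller position is ready at the same instant.

\begin{lemma}\label{lem:serial}
Replay the moves of an execution one at a time, in the order of their starting times.
\begin{enumerate}
\item[(i)] The replay obeys the rule. If it is collision-free, so is the execution.
\item[(ii)] Suppose that, when moves are made one at a time, each robot makes finitely many moves, and some robot has a move unless all have arrived. Then all robots arrive in finite time.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
When robot $i$ starts, every other robot which is moving or starting is farther than $3H$ from it. The entire move of that robot is then farther than $2H$ from the starting point of $i$. So $i$ has the same data in the execution and in the replay.

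It also follows that moves which overlap in time are more than $H$ apart. During a move of $i$, another robot either stays on moves which overlap it in time, or rests throughout at the position it has in the replay. This proves (i).

For (ii), suppose that all robots are at rest and not all have arrived. Then some robot becomes ready within time $\tau$, and the lexicographically smallest ready robot starts. There are finitely many moves, each lasting at most $H/\bar u$.
\end{IEEEproof}

In the remaining proofs we may therefore assume that one robot moves at a time. The centers it must avoid include the positions of the other robots. Each robot announces one of the statuses \emph{initial}, \emph{transit}, \emph{holding} and \emph{parked}, and a transit robot also announces a label. A parked robot is at its goal configuration and never moves again.

\subsection{Control design at the critical clearance}

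Given $\varepsilon\in(0,1]$, take $M_0$ from Lemma~\ref{lem:depart} and set
\[
M=\max\{M_0,10^8\},\qquad \Lambda=M\ds,\qquad s=\ds/12,\qquad H=35R .
\]
Two configurations are \emph{compatible} if their positions are at least $s$ apart and neither position lies in the corridor of the other. For this purpose, obstacle centers are given orientation $0$. A \emph{berth} is a configuration of orientation $0$ which is compatible with every obstacle, every other robot, and the goal of every holding robot. Robots accordingly announce their configurations, and holding robots also announce their goals.

Divide the plane into a grid of square cells of side $R$. The \emph{next cell} of a robot is its own cell if this contains its goal. Otherwise it is the adjacent cell toward the cell of the goal, with all horizontal steps taken before the vertical ones. All robots begin as initial, and the rule is as follows.
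\begin{enumerate}
\item[(A1)] An initial or transit robot whose next cell does not contain its goal moves to a berth in that cell. It becomes a transit robot, labeled by the direction of this step. It waits, however, while that cell contains a transit robot with this label.
\item[(A2)] An initial or transit robot whose next cell contains its goal moves to a berth in that cell and becomes holding.
\item[(A3)] A holding robot moves to its goal and parks, provided that its goal is compatible with every other robot which is not parked.
\end{enumerate}
All moves follow the paths of Lemma~\ref{lem:connect}.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1]$ there is $C_\varepsilon$ such that the following holds for $R\geq C_\varepsilon\rho$, for every $N$ and every finite set of obstacle centers. Assume that the initial positions together with the obstacle centers are $(1+\varepsilon)\sqrt{2\rho R}$-separated, and that so are the goal positions together with the obstacle centers. Then, for all initial and goal orientations, the protocol (A1)--(A3) with $R_c=105R$ is collision-free, respects \eqref{model}, and brings every robot to its goal configuration in finite time.
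\end{theorem}
\begin{IEEEproof}
With $M$ fixed and $R/\rho\to\infty$, we have $\Lambda=o(R)$ and $W+\rho=o(\ds)$, and a corridor has area $o(\ds^2)$. Also $1200\rho R/(s\Lambda)=7200/M<10^{-4}$. For large $C_\varepsilon$, therefore, Lemma~\ref{lem:depart} applies and \eqref{conditions} holds with $\eta=1/100$. Configurations more than $2\Lambda$ apart are compatible, and $2\Lambda<R$. The target of a move is within $\sqrt5R$ of its start, so the rule needs only data within $2H$.

We show by induction over the moves that:
\begin{enumerate}
\item[(a)] the robots and the obstacle centers are $s$-separated;
\item[(b)] each robot which is not parked, together with the other robots and the obstacle centers in its corridor, is $(1+\varepsilon)\ds$-separated;
\item[(c)] each cell contains at most one transit robot with each of the four labels.
\end{enumerate}
These hold initially.

\emph{Every cell contains a berth.} Only the block of $3\times3$ cells around the given cell matters. Comparing areas, a $\ds$-separated set has at most
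\[
\frac{(3R+\ds)^2}{\pi\ds^2/4}\leq\frac{12R^2}{\ds^2}
\]
points in this block. The bound applies to the obstacles and the initial robots together, and it applies to the goals. It also applies to the holding and parked robots together, since each lies in the cell of its goal. By (c) there are at most $36$ transit robots in the block.

A berth must thus be compatible with at most $37R^2/\ds^2$ configurations. Each of them excludes a disk of radius $s$ and two rectangles congruent to a corridor. The excluded area is at most $(37\pi/144+o(1))R^2$. This is less than the area $R^2$ of the cell when $C_\varepsilon$ is large.

\emph{Every prescribed move is feasible and safe.} By (b) and Lemma~\ref{lem:depart}, the configuration of the mover is $\frac1{100}$-clear. The corridor of a berth contains no obstacle and no other robot. Under (A3), the corridor of the goal contains, apart from the mover, only obstacles and parked robots, which together with the goal are $(1+\varepsilon)\ds$-separated by hypothesis. In both cases the target is backward $\frac1{100}$-clear by Lemma~\ref{lem:depart}. By (a), Lemma~\ref{lem:connect} provides a safe admissible path of length at most $1.03\sqrt5R+32R<H$.

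\emph{The invariants persist.} The target is at distance at least $s$ from all obstacles and other robots, which gives (a). It lies outside the corridor of every other robot which is not parked, and the corridor of a berth is empty, which gives (b). The waiting condition in (A1) gives (c).

\emph{Some robot has a move.} Suppose first that a vertical label occurs. Among the transit robots with that label, take one which is farthest in its direction. Its next step has the same direction and cannot be blocked. If only horizontal labels occur, take in the same way a farthest robot with one of them. Its next step has the same direction or is vertical, and again cannot be blocked. If there are no transit robots, every initial robot has a move.

There remains the case in which all robots are holding or parked. Among the holding robots, let $i$ be the one which became holding first. Every other holding robot chose its berth while $i$ was holding, so that berth is compatible with the goal of $i$. Hence (A3) gives $i$ a move.

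Finally, each robot passes through finitely many cells and so makes finitely many moves. Lemma~\ref{lem:serial} completes the proof.
\end{IEEEproof}

\begin{remark}
No separation between initial and goal positions is assumed. For instance, the goal positions may be any permutation of the initial ones. For an arbitrary turning radius $R>0$, one can run the protocol with $\max\{R,C_\varepsilon\rho\}$ in place of $R$. Clearance $(1+\varepsilon)\sqrt{2\rho R}+O_\varepsilon(\rho)$ and range $105R+O_\varepsilon(\rho)$ then suffice.
\end{remark}

\subsection{Control design with short range in general environments}

At the price of a constant factor in the clearance, the range can be reduced to the order of $\ds$ and the robots can be kept close to prescribed routes. Set $\ell=13\ds$.

\begin{lemma}\label{lem:pass}
Let the centers be $\ell$-separated and at distance at least $\ell$ from both endpoints of a route $\gamma$. Then there is a safe admissible path with the same end configurations which stays within $3\rho$ of $\gamma$ and is at most $1.02$ times as long.
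\end{lemma}
\begin{IEEEproof}
Let $t^*$ be the first parameter, if any, at which $\gamma$ is at distance at most $\rho$ from a center $\bm o$. The route extends for more than $12\ds$ on either side of $t^*$. Add the displacement
\[
\bm w(t)=3\rho\,h\Big(\frac{t-t^*}{6\ds}\Big)\,\bm n(t^*).
\]
It satisfies the hypotheses of Lemma~\ref{lem:basic}(iii), since $\|\bm w'\|\leq\rho/\ds$ and $\|\bm w''\|\leq\rho/(2\ds^2)=1/(4R)$.

Use the tangential and normal coordinates at $\gamma(t^*)$, and apply Lemma~\ref{lem:basic}(ii). For $|t-t^*|\leq3\rho$, the normal coordinate of $\gamma+\bm w$ exceeds $2\rho$. For $3\rho\leq|t-t^*|\leq12\ds$, the tangential coordinate of both $\gamma$ and $\gamma+\bm w$ exceeds $2\rho$ in absolute value. Thus $\bm o$ is avoided. For $|t-t^*|\leq12\ds$ both curves are within $12\ds+4\rho$ of $\bm o$, hence farther than $\rho$ from all other centers. Repeat the construction from $t^*+12\ds$ onward. The displacements have disjoint supports, and the lemma follows.
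\end{IEEEproof}

Suppose that each robot has a route $\gamma:[0,T]\to\mathbb R^2$ to its goal, divided into at most $K$ consecutively numbered legs. Set $D=400K^2\ell$ and $H=12D$. A \emph{triple} consists of three points $\gamma(t')$, $\gamma(t'+3\ell)$, $\gamma(t'+6\ell)$. A point is \emph{vacant} if it is at distance at least $\ell$ from all other robots.

A robot with $T\leq6\ell$ is holding from the outset. The others begin as initial, with a counter $n=0$. An initial or transit robot puts $t=9(n+1)D$, and the rule is as follows.
\begin{enumerate}
\item[(B1)] If $t+2D\leq T$, its next label consists of the number and the direction of the leg containing $t$. It waits while another transit robot with this label is closer than $4D$ to $\gamma(t)$. Otherwise it selects a triple with parameters in $[t,t+D]$ whose points are at distance at least $8\ell$ from all other transit robots. It moves to a vacant point of this triple, becomes a transit robot with the new label, and increases $n$ by one.
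\item[(B2)] If $t+2D>T$, it moves to a vacant point of the triple ending at $\gamma(T)$ and becomes holding.
\item[(B3)] A holding robot completes its route and parks, provided that its goal is vacant.
\end{enumerate}
All moves follow the route, modified by Lemma~\ref{lem:pass} with the other robots as centers.

\begin{theorem}\label{thm:routes}
Assume \eqref{standing}, and let $\mathcal O\subset\mathbb R^2$ be any set of forbidden positions. Let each robot have a route with at most $K$ legs from its initial to its goal configuration, whose closed $3\rho$-neighborhood misses $\mathcal O$. Let the initial positions be $260\ds$-separated, and likewise the goal positions. Then the protocol (B1)--(B3), which has range $R_c<2\cdot10^5K^2\ds$, is collision-free, avoids $\mathcal O$, respects \eqref{model}, and brings every robot to its goal configuration in finite time. Each robot stays within $3\rho$ of its route and travels at most $1.02$ times its length.
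\end{theorem}
\begin{IEEEproof}
We maintain three invariants. All robots are $\ell$-separated, the transit robots are $8\ell$-separated, and transit robots with equal labels are $3D$-separated. They hold initially, and the rule preserves them provided that the points it asks for exist. Moreover, the initial robots are $20\ell$-separated. The holding and parked robots are within $6\ell$ of their goals, so together they are $8\ell$-separated.

\emph{The triple in (B1) exists.} Transit robots within $8\ell$ of $\gamma([t,t+D])$ are closer than $3D/2$ to $\gamma(t)$. They therefore have distinct labels, and there are at most $4K$ of them. On a leg, the coordinate in its direction grows at rate at least $1/2$. So the parameters at which $\gamma$ is within $8\ell$ of a given point have measure at most $32K\ell$. The excluded values of $t'$ have measure at most $3\cdot4K\cdot32K\ell<D-6\ell$, and a triple remains.

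\emph{A vacant point exists.} By Lemma~\ref{lem:basic}(ii), the mutual distances in a triple are greater than $2\ell$ and at most $6\ell$. Hence an $8\ell$-separated set comes closer than $\ell$ to at most one point of the triple. In (B1) only two such sets can interfere: the initial robots, and the holding and parked robots. In (B2) the other holding and parked robots are at least $8\ell$ away, so only the initial robots and the transit robots can interfere. In both cases a point remains vacant.

\emph{The moves are feasible.} A transit robot with counter $n$ rests at a parameter in $[9nD,9nD+D]$, where $9nD+2D\leq T$. All moves therefore go forward along the route, by at most $11D$. Lemma~\ref{lem:pass} applies by the first invariant, and gives paths shorter than $H$. The rule involves only robots within $13D<2H$.

\emph{Some robot has a move.} If there are transit robots, choose a label with the largest leg number present. Among the robots with that label, take one which is farthest in the direction of the label. It can be made to wait only if its next label is the same. In that case its present parameter and $t$ lie on one leg and differ by at least $8D$. Then $\gamma(t)$ is at least $4D$ ahead of every robot with this label, so it does not wait. If there are no transit robots, every initial robot has a move. If all robots are holding or parked, the goal of each is vacant for it.

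Each robot makes finitely many moves, so Lemma~\ref{lem:serial} completes the proof.
\end{IEEEproof}

Combining the static and the dynamic results allows the obstacles to be much denser than in Theorem~\ref{thm:main}.

\begin{corollary}
Let $R\geq4\cdot10^6\rho$. Assume that the obstacle centers are $640(\rho^2R)^{1/3}$-separated, and that none is within $130(\rho R^2)^{1/3}$ of an initial or goal position. Let the initial positions be $260\ds$-separated, and likewise the goal positions. Then, for all orientations, any number of robots which know the obstacle centers can reach their goal configurations safely and in finite time, with communication range $O(\ds)$.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{thm:static} with $(4\rho,2R)$ in place of $(\rho,R)$. It gives each robot a route with at most $9$ legs, at distance at least $4\rho$ from the obstacle centers. Now apply Theorem~\ref{thm:routes}, with $\mathcal O$ the union of the open disks of radius $\rho$ about these centers.
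\end{IEEEproof}

\section{Conclusions}\label{sec:end}

For forward-moving robots which may stop, and whose turning radius is large compared with their size, the clearance which guarantees arrival for all orientations is $(1+o(1))\sqrt{2\rho R}$, uniformly over teams of two or more robots. A distributed protocol attains it, also in the presence of small circular obstacles with the same clearance. Away from the initial and goal positions, obstacles may be as close as order $\rho^{2/3}R^{1/3}$, and in the worst case no closer.

We do not know whether the optimal constant can be attained with communication range $O(\sqrt{\rho R})$, or what the exact clearance is for moderate $R/\rho$. The results of Section~\ref{sec:static} also hold at constant speed. The two protocols, however, rely on stopping, and the corresponding threshold for teams of aircraft is not determined here.

\end{document}
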